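# Shrinking balls and a short proof of Chvátal's closure theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a finite system of linear inequalities with real coefficients whose solutions form a nonempty bounded polyhedron $P$. Chvátal proved in 1973 that every inequality with integer coefficients that holds at all integer points of $P$ can be derived from $S$ by nonnegative combination and rounding. We prove this by a single induction on one integer, using only linear programming duality and the completion of a square. The argument needs no lexicographic order, no induction on the dimension and no reduction to rational data. It also bounds the number of rounds. In particular, if $P$ has no integer point and $|x|^2<t$ on $P$ for an integer $t$, then $4t+3$ rounds produce a contradiction, whatever the dimension.

## 1. Certificates for real and for integer solutions

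We begin with the classical way of certifying that an inequality holds for all real solutions of a system (see [14, Chapter 7]). Throughout, $wx$ is the scalar product of $w,x\in\mathbb R^n$, and $|x|$ is the Euclidean length of $x$.

**Theorem 1.1** (*duality theorem and Farkas' lemma*). *Let $T$ be a finite system of inequalities $a_ix\le b_i$ with real coefficients.*

(i) *If $wx$ attains a maximum $\mu$ over the real solutions of $T$, then $wx\le\mu$ is a nonnegative combination of the members of $T$.*

(ii) *If $T$ has no real solution, then $0x\le-1$ is a nonnegative combination of the members of $T$.*

For integer solutions a further operation is legitimate: when $w$ is an integer vector, the right-hand side of $wx\le\mu$ may be rounded down. Chvátal [4, Theorem 3.1] showed that, for nonempty bounded polyhedra, these two operations certify every integer inequality that holds for all integer solutions.

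The proofs known to us follow one of two plans. Those of the first kind make progress in a lexicographic order; they include Chvátal's own and the one based on Gomory's algorithm [9]. Those of the second kind, going back to Schrijver [13], use induction on the dimension and lift cuts from a face to the whole polyhedron. In either plan the integer point that ends the argument is reached one coordinate, or one dimension, at a time.

Our proof treats all coordinates at once. We write down an explicit family of inequalities with quadratic right-hand sides, and lower these right-hand sides by $\frac14$ at a time. Only an integer point can obstruct a step. The whole proof is in Section 3, and Theorem 1.1 is the only result that it quotes. The Appendix compares it with earlier arguments and identifies the ideas taken from them.

## 2. The closure

We use the definitions of [4]. For a set $T$ of linear inequalities, the *elementary closure* $e(T)$ consists of the inequalities $wx\le\beta$ such that $w$ is an integer vector and some nonnegative combination of finitely many members of $T$ reads
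$$wx\le\mu,\qquad\text{with }\lfloor\mu\rfloor\le\beta .$$
Given a system $S$, put
$$e^1(S)=e(S),\qquad e^{r+1}(S)=e\big(S\cup e^r(S)\big).$$
The *closure* of $S$ is the union of the sets $e^r(S)$. These sets increase with $r$. Hence, if $T$ is a finite subset of the closure, then $e(S\cup T)$ is contained in the closure. Every integer solution of $S$ satisfies all the inequalities in the closure.

## 3. The main theorem

**Theorem 3.1** (*Chvátal* [4]). *Let $S$ be a finite system of linear inequalities with real coefficients whose solutions form a nonempty bounded polyhedron $P\subset\mathbb R^n$. Let $c\in\mathbb Z^n$ and $c_0\in\mathbb Z$ be such that $cx\le c_0$ at every integer point of $P$. Then $cx\le c_0$ belongs to the closure of $S$.*

The polyhedron need not contain an integer point. We first put Theorem 1.1 into a convenient form, essentially that of [4, Lemma 3.2].

**Lemma 3.2.** *Let $S$ and $P$ be as above, let $T$ be a finite set of inequalities, and let $w\in\mathbb Z^n$, $\beta\in\mathbb Z$. If $wx<\beta+1$ for every $x\in P$ that satisfies $T$, then $wx\le\beta$ belongs to $e(S\cup T)$.*

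**Proof.** If $S\cup T$ has solutions, then $wx$ attains a maximum $\mu<\beta+1$ over them, and Theorem 1.1(i) applies. If it has none, obtain $wx\le\max_P wx$ from $S$ by (i), and add a large multiple of the inequality $0x\le-1$ given by (ii). ∎

**Proof of Theorem 3.1.** Choose an integer $t$ with $|x|^2<t$ on $P$. Since $ux-\frac14|u|^2=|x|^2-|x-\frac12u|^2$, we have

$$(3.1)\qquad (tc+u)x<t(cx+1)+\tfrac14|u|^2\qquad(x\in P,\ u\in\mathbb Z^n).$$

For each integer $k$, let $F_k$ be the family of inequalities

$$(3.2)\qquad (tc+u)x\le\Big\lfloor \tfrac14\big(k+|u|^2\big)\Big\rfloor\qquad(u\in\mathbb Z^n).$$

If $k\ge4t(\max_P cx+1)$, then $F_k$ lies in the closure, by (3.1) and Lemma 3.2 with $T$ empty.

**Claim.** *If $k\ge 4t(c_0+1)$ and $F_k$ lies in the closure, then so does $F_{k-1}$.*

**Proof of the Claim.** Fix $u$, and put $w=tc+u$ and $b=\frac14(k+|u|^2)$. If $b$ is not an integer, then $u$ gives the same inequality in $F_{k-1}$ as in $F_k$. So suppose that $b$ is an integer; we have to derive $wx\le b-1$.

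Changing $u_j$ by $\pm1$ changes $\frac14|u|^2$ by $\pm\frac12u_j+\frac14$, and the term $\frac14$ is lost in rounding. Therefore $F_k$ contains the $2n$ inequalities

$$(3.3)\qquad wx+x_j\le b+\lfloor u_j/2\rfloor,\qquad wx-x_j\le b-\lceil u_j/2\rceil\qquad(j=1,\dots,n).$$

Suppose that some $x\in P$ satisfies (3.3) and $wx\ge b$. Then
$$\lceil u_j/2\rceil\le x_j\le\lfloor u_j/2\rfloor\qquad(j=1,\dots,n),$$
which forces $x$ to be an integer point. Hence $cx\le c_0$, and (3.1) gives
$$wx<t(c_0+1)+\tfrac14|u|^2\le b,$$
a contradiction. Thus $wx<b$ for every $x\in P$ that satisfies (3.3). By Lemma 3.2, the inequality $wx\le b-1$ belongs to the closure. This proves the Claim.

By downward induction, $F_k$ lies in the closure for $k=4t(c_0+1)-1$. Its member with $u=0$ reads
$$t\,cx\le t(c_0+1)-1 .$$
Dividing by $t$ and rounding down, we obtain $cx\le c_0$. ∎

The convex hull of the integer points of $P$ is described by finitely many inequalities with integer coefficients (by $0x\le-1$, if it is empty). Applying Theorem 3.1 to each of them gives the usual geometric form of the result.

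**Corollary 3.3.** *If $S$ is finite and determines a nonempty bounded polyhedron $P$, then for some $r$ the inequalities in $e^r(S)$ determine the convex hull of the integer points of $P$.*

Two remarks confirm that Theorem 3.1 has the full strength of the original.

First, the assumption $P\neq\emptyset$ is tacit in [4], where the proof starts from the maximum of $cx$ over $P$. It cannot simply be omitted: the system $x_1\le0$, $-x_1\le-1$ has no solution in $\mathbb R^2$, yet $x_2\le0$ is not in its closure. In fact, when $P$ is empty, an integer inequality $cx\le c_0$ belongs to the closure if and only if $cx$ is a nonnegative combination of the left-hand sides of $S$. Necessity is clear from the definition, and sufficiency follows by adding a large multiple of $0x\le-1$. The condition holds for every $c$ if, for instance, $S$ includes upper and lower bounds on all variables.

Second, the multipliers in [4] are positive rather than nonnegative. This makes no difference, since terms with multiplier zero can be dropped. Even $0x\le0$ can be obtained with positive multipliers: add upper bounds for $x_1$ and $-x_1$, scale down, and round.

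## 4. The shrinking ball and the Boolean case

Nothing in this section is needed for the proof; it explains where (3.2) comes from. If we omit the rounding and let $u$ range over all real vectors, then a point $x$ satisfies the inequalities (3.2) exactly when
$$|x|^2+t\,cx\le \tfrac14k .$$
This is a ball with center $-\frac12tc$, and it shrinks as $k$ decreases. The center is so far away that, within $P$, the ball lies between the half-spaces $cx\le k/(4t)-1$ and $cx\le k/(4t)$. The Claim allows the ball to go on shrinking as long as the integer points of $P$ are sure to remain in its interior.

The coefficient $\frac14$ is chosen so that the second difference of $\frac14|u|^2$ along each axis equals $\frac12$. As this is less than one, rounding leaves no slack between the two inequalities in (3.3).

When $u_j$ is odd, the step is especially plain: the average of these two inequalities is $wx\le b-\frac12$, which rounds to $wx\le b-1$. This averaging is the induction step of Chvátal's separate proof for zero-one problems [4, Section 4], where $c$ is perturbed by vectors with entries $0,\pm1$. The quadratic right-hand sides make that idea work for arbitrary integer variables.

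## 5. The number of rounds

Counting the steps of the proof gives the following bound.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.1, let $t$ and $d\ge0$ be integers such that $|x|^2<t$ and $cx\le c_0+d$ on $P$. Then $cx\le c_0$ belongs to $e^{4td+3}(S)$.*

**Proof.** For $k=4t(c_0+d+1)$, the family $F_k$ lies in $e^1(S)$. The proof of the Claim shows that $F_k\subset e^r(S)$ implies $F_{k-1}\subset e^{r+1}(S)$. We apply it $4td+1$ times, and the final division takes one more round. ∎

Taking $c=0$, $c_0=-1$ and $d=1$, we obtain

**Corollary 5.2.** *Let the finite system $S$ determine a nonempty polyhedron with no integer point, on which $|x|^2<t$ for an integer $t$. Then $0x\le-1$ belongs to $e^{4t+3}(S)$.*

This bound does not involve $n$. It complements the bound of Cook, Coullard and Turán [7] for rational polyhedra without integer points, which involves only $n$. Its order in $t$ cannot be improved: Chvátal, Cook and Hartmann [5] found polytopes in $[0,1]^n$ without integer points that need $n$ rounds, and for these we may take $t=n+1$.

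Inside the unit cube, sharper results than ours are known. There $n$ rounds suffice when there is no integer point [3], and Del Pia [8] has shown that $O(n^2)$ rounds suffice in general.

## Appendix

### Relations to earlier proofs

*Lexicographic proofs.* Chvátal's argument [4, Section 3] has an outer induction on the right-hand side. Inside it, a second induction runs in lexicographic order through the integer vectors of length at most $n$ in a box. It uses recursively defined linear forms, whose properties are established by further inductions.

Chvátal also notes that the theorem follows from the finiteness of Gomory's algorithm [9], after a reduction to integer data and nonnegative variables. There one selects a lexicographically optimal vertex, cuts at its first fractional coordinate, and shows that the coordinates settle one after another. Later finite cutting-plane methods include [1, 6, 11, 12]; their cuts are not always of the kind considered here. The recurring role of lexicographic rules in such methods is pointed out in [6]. Our proof orders neither coordinates nor points and selects no vertex.

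*Proofs by dimension.* Schrijver's proof [13], in the form given in [14, Chapter 23], lowers the right-hand side by applying the theorem inductively to a face. It needs a lemma that lifts the cuts of a face to cuts of the polyhedron, and some lattice theory to deal with polyhedra of lower dimension. Real data require a separate reduction to rational data. None of these steps occurs in Section 3. Schrijver's method does cover unbounded rational polyhedra, which lie outside Chvátal's theorem and outside ours.

*Borrowed and related ideas.* Lemma 3.2 and the averaging step described in Section 4 are Chvátal's. Comparing an objective $w$ with one that differs from it by a unit vector, in order to force a coordinate to be an integer, is the device behind Hoffman's integrality criterion [10]. A convex function whose upper bound falls in every round also appears in the work of Bhardwaj and Narayanan [2] on the stronger split cuts. They use a logarithmic barrier and a transference theorem from the geometry of numbers. What we believe to be new is the family (3.2) and the resulting proof by one induction.
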